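\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }

\title{Certifying a Return to Baseline via Block Histograms:\\ Optimal Delay for Finite-Valued Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how quickly one can certify that a process has returned to an unknown baseline distribution, when the intervention may act differently in every period and a premature certificate must have probability at most $\alpha$. Periods are independent and finite-valued, and a tolerance specifies which distributions count as not returned. We construct one e-process that is as fast as every valid rule, including rules tailored to the true baseline and class of effects. The comparison holds in finite samples, for the worst return time up to any horizon. It costs a small loss of power and a factor in $\alpha$ that is polynomial in the baseline length, the delay and $\log(\text{horizon}/\alpha)$. When each period contains at least two i.i.d.\ readings and the effect varies continuously, we also find, under mild regularity, the first-order optimal delay as $\alpha\to0$ for horizons polynomial and baselines logarithmic in $1/\alpha$. For binary readings, a known baseline and an effect strictly beyond a one-sided tolerance, this delay has four phases, governed by a sparse-mixture detection boundary of Ingster--Donoho--Jin type. In one phase, not knowing the return time costs nothing. In all four, every test super-martingale is strictly slower.\\

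\noindent\textit{Key words and phrases.}
anytime-valid inference, detection delay, e-process, method of types, return-to-baseline, sparse mixtures.
\end{abstract}

\section{Introduction}

A clinician who monitors a patient after administering a drug wants to know when its effect has worn off. \citet{RS} formalised this as the \emph{return-to-baseline} (RtB) problem: $n$ observations from an unknown, subject-specific law $P$ are followed by $r$ observations with arbitrary other laws, after which the data come from $P$ again. Their e-process is calibrated under the baseline, so its guarantee limits the risk of announcing the return late. It does not limit the risk of announcing it early, which is the dominant error in their simulations. They leave open how to incorporate a tolerance, and how the delay depends on the strength of the intervention. We ask how soon a return can be \emph{certified}, that is, announced by a rule that is premature with probability at most $\alpha$.

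This is a change detection problem with the roles reversed: it is the pre-change law that varies arbitrarily. Robust change detection handles such uncertainty by designing for a least favourable law \citep{UVM,LV}, and e-detectors cover nonparametric pre-change classes \citep{SRR,RR}. These works mostly constrain the mean time to a false alarm. If one constrains its probability, the delay acquires a term in $\log r$. For i.i.d.\ pre-change data with law $Q$, the benchmark is $\log(r/\alpha)/\KL(P\|Q)$; see \citet{HV} for known laws and \citet{SR} for unknown ones. The guarantees of those rules do not cover a varying intervention. \citet{He} certifies stable intervals of a smooth mean under dependent noise, with asymptotic level and consistency. None of these results says how much of the term $\log r$ must be paid, and at what rate, by a rule that is valid for every sequence of intervention laws.

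Our approach calibrates on the intervention data as well as on the baseline. A false certificate is most likely in a stretch where the effect is barely outside the tolerance. If there had been many such stretches, they would have left a trace in the histogram of past blocks of data. We therefore certify a return when that histogram can no longer be explained without one. The procedure estimates neither the return time nor the effect.

There are three contributions, all for independent, finite-valued periods. Theorem~\ref{thm:oracle} is a finite-sample oracle inequality: for every tolerance, baseline and class of effects, our e-process matches the worst-case delay of any valid rule, up to a polynomial factor in the level and a small loss of power. Theorem~\ref{thm:delay} gives the first-order optimal delay, with a matching lower bound, when periods contain replicated readings, the tolerance is closed and the effect varies continuously. Corollary~\ref{cor:phases} evaluates it for binary readings with a known baseline and a one-sided tolerance. When the effect is strictly beyond the tolerance, no test super-martingale attains it.

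Several ingredients are borrowed. Competitive optimality of tests based on types goes back to \citet{Ho} and, with training data, to \citet{Gu}. Taking an infimum over null distributions is the device of universal inference \citep{WRB}, and our bin-by-bin comparison is in the spirit of \citet{BJ}. That conservative nulls can reduce a multiplicity penalty is exploited by \citet{ZSS}. The sparse-mixture boundary is due to \citet{In} and \citet{DJ}, and we use a Hellinger calculation as in \citet{CW}. It is known to govern changes in a few of many streams \citep{Ch}; here it arises in a single stream, from the null hypothesis. The value of two readings per distribution was noted by \citet{GPSV}. The fact that super-martingales are automatically valid for a larger null is due to \citet{RRLK}.

Section~\ref{sec:framework} sets up the problem and states the two theorems. Section~\ref{sec:example} works out the one-sided case, and Section~\ref{sec:conclusions} concludes. Appendices~\ref{app:oracle}--\ref{app:phases} contain the proofs, and Appendix~\ref{app:cost} comments on computation.

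\section{The certification framework}\label{sec:framework}

\subsection{The RtB problem with a tolerance}

Each period yields an observation in a set $\cX$ with $k<\infty$ elements. The observations are independent, and
\begin{equation}\label{eq:model}
X_1,\dots,X_n\sim P,\qquad X_{n+i}\sim P_i\quad(1\le i\le r),\qquad X_{n+i}\sim P\quad(i>r).
\end{equation}
Only $n\ge1$ is known. Time is counted from the intervention, so $\mathcal F_t=\sigma(X_1,\dots,X_{n+t})$.

If the $P_i$ may be arbitrarily close to $P$, nothing can be certified. We therefore fix a set $\cP$ of candidate baselines and, for each $P'\in\cP$, a non-empty set $\cQ(P')$ of laws that count as \emph{not returned} to $P'$. We call this the tolerance. It need not be convex.

A \emph{rule} is a stopping time $T\in\{1,2,\dots,\infty\}$, possibly randomised. It has \emph{level} $\alpha$ if $\PP(T\le r)\le\alpha$ under~\eqref{eq:model} for all $P\in\cP$, all $r$ and all $P_1,\dots,P_r\in\cQ(P)$. Equivalently, $\PP(T<\infty)\le\alpha$ under every \emph{null scenario}, meaning a baseline $P'\in\cP$ followed by an infinite sequence of laws from $\cQ(P')$. As in \citet{HV}, we measure speed by the probability of stopping within $d$ periods of the return.

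\subsection{Examples of tolerances}

\noindent\textbf{Example 1}
A period consists of $p$ i.i.d.\ binary readings, which record whether the signal exceeds a fixed reference curve. The process has not returned if the exceedance probability is at least $\epsilon$ above its baseline value.

\noindent\textbf{Example 2}
Several fixed quantile curves divide the range of the signal into bands, and a period consists of $p$ i.i.d.\ band labels. The process has not returned if their law is at Kolmogorov distance at least $\epsilon$ from the baseline law. The sign and position of the deviation may change in every period.

\noindent\textbf{Example 3}
A period is reduced to a finite-valued score, such as the discrepancy of \citet{RS} with curves and time points fixed from separate pilot data. The process has not returned if the mean score is at least $\epsilon$ above its baseline value. Dependence within a period is unrestricted.

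\subsection{Block histograms}

The \emph{type} of a block of $d$ observations is its empirical distribution. There are $v_d\le(d+1)^{k-1}$ types. If the observations are independent with laws $\bq=(q_1,\dots,q_d)$, we write $W_\bq$ for the law of the type, and $q^{[d]}$ if all $q_i$ equal $q$. Let
\[
\cW_d(P')=\text{convex hull of }\{W_\bq:\ q_1,\dots,q_d\in\cQ(P')\}.
\]

A \emph{window} $\iota=(d,s,h,m)$, with integers $d\ge1$, $0\le s<d$ and $h,m\ge0$, consists of the blocks
\[
(X_{n+s+jd+1},\dots,X_{n+s+(j+1)d}),\qquad m2^h\le j<(m+1)2^h .
\]
Let $J^\iota_t$ be the number of its blocks completed by time $t$, and $N^\iota_t(V)$ the number of these with type $V$. Under a null scenario with baseline $P'$, the histogram $N_t^\iota$ has expectation $J^\iota_tW$ for some $W\in\cW_d(P')$.

\subsection{An e-process to certify the return to baseline}

Put $w_i=1/((i+1)(i+2))$ and $z_i=2^{-i-1}$ for $i\ge0$. We measure the discrepancy between a count $N$ and a proposed mean $\lambda$ by
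\[
\psi(N,\lambda)=\frac15\sum_{i\ge0}w_i\left[2^i(1-2^i\lambda)_+1\{N\ge1\}+\exp\Big(\frac{z_i|N-\lambda|-z_i^2N}{2}\Big)\right].
\]
The first term reacts to a single block that should not have occurred. The second reacts to a count that is many standard deviations from its mean. With $U$ the type of the baseline sample and $w_\iota=w_{d-1}w_hw_m/(d\,v_d)$, define
\begin{equation}\label{eq:M}
\sM_t=\inf_{P'\in\cP}\ \frac{1}{v_n\,P'^{[n]}(U)}\sum_{\iota}w_\iota\inf_{W\in\cW_d(P')}\sum_V\psi\big(N^\iota_t(V),J^\iota_tW(V)\big),
\end{equation}
where $1/0=\infty$, and let $T_\alpha=\inf\{t\ge1:\sM_t\ge1/\alpha\}$. Large values of $\sM$ are evidence \emph{for} a return.

\begin{proposition}\label{prop:valid}
Under every null scenario, $E\sup_t\sM_t\le1$. Hence $\sM$ is an e-process and $T_\alpha$ has level $\alpha$.
\end{proposition}

\subsubsection{Optimality of the e-process}

The process $\sM$ depends only on the tolerance. We compare it with a rule that must be valid for the same tolerance, but may be designed with knowledge of the baseline, the horizon, and a set $\mathcal S$ containing the actual intervention laws.

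\begin{theorem}\label{thm:oracle}
Fix any tolerance on $\cX$, any $P\in\cP$, a non-empty $\mathcal S\subseteq\cQ(P)$, integers $\bar r,d\ge1$, and $\alpha,\beta,\delta\in(0,1)$. Suppose that some rule $T$ of level $\alpha$ satisfies
\[
\PP(r<T\le r+d)\ge\beta
\]
under~\eqref{eq:model} for all $0\le r\le\bar r$ and all $P_1,\dots,P_r\in\mathcal S$. Then, for all such $r$ and $P_1,\dots,P_r$,
\[
\PP\Big(\sM_{r+d}\ge\frac1{C\alpha}\Big)\ge\beta-3\delta,\qquad
C=\frac{C_0}{\delta^4}(n+1)^{k-1}(d+1)^{2k+1}\log^5\frac{e(\bar r+1)}{\alpha},
\]
where $C_0$ is a universal constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:oracle}, which also proves Proposition~\ref{prop:valid}.
\end{proof}

\subsubsection{Discussion of the bound}

Taking $\mathcal S=\cQ(P)$ gives a minimax statement, and taking $\mathcal S=\{Q\}$ gives optimality for each constant effect. Intermediate choices describe effects of at least a given strength. The same process serves all of them. For fixed $k$ and $\delta$, and $n,d$ at most a power of $\log(\bar r/\alpha)$, the loss in log-evidence is $O(\log\log(\bar r/\alpha))$. By comparison, spreading the level over the candidate return times is a correction of size $\log\bar r$. The factor $C$ is nevertheless large, and the bound is informative only for small $\alpha$.

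\begin{remark}\label{rem:continuous}
With some slack, the theorem also applies to continuous data. Let a period consist of $p\ge1$ i.i.d.\ readings in a compact metric space. Let ``not returned'' mean $\mathsf D(P',q)\ge\epsilon$, where $\mathsf D$ is $1$-Lipschitz in each argument for the Wasserstein distance between laws of a reading. Cut the space into finitely many cells of diameter at most $\eta$, and compute $\sM$ from the cell labels, using the image of the tolerance. This process is valid for the original problem.

Suppose a rule using the raw data has level $\alpha$ for the tolerance $\epsilon-2\eta$, and has power $\beta$ for all intervention laws within $\eta$ of $\mathcal S$. Then the conclusion of Theorem~\ref{thm:oracle} holds. Indeed, feed that rule readings drawn from $P$ conditioned on the observed cell (a fixed point of the cell if it is $P$-null). This preserves $P$ and moves every law by at most $\eta$, so it gives a rule on the labels to which the theorem applies.
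\end{remark}

\subsection{The optimal delay}

Theorem~\ref{thm:oracle} does not say what the optimal delay is. To compute it we assume the following, which fits Examples 1 and 2 with $p\ge2$.
\begin{enumerate}
\item[(a)] $\cX=\mathcal A^p$ with $p\ge2$, and every law in $\cP$ and in the sets $\cQ(P')$ is the law of $p$ i.i.d.\ readings.
\item[(b)] The set $\{(P',q):P'\in\cP,\ q\in\cQ(P')\}$ is closed.
\item[(c)] $P\in\cP$, and $P_i=g(i/\bar r)$ for a fixed continuous $g:[0,1]\to\cQ(P)$. The laws $P$ and $Q=g(1)$ have full support.
\end{enumerate}
We let $L=\log(1/\alpha)\to\infty$ with
\begin{equation}\label{eq:regime}
n/L\to a,\qquad (\log\bar r)/L\to\rho,\qquad d/L\to x,\qquad a,\rho,x\in(0,\infty).
\end{equation}
We consider return times in $\mathcal R=\{r:(1-1/L)\bar r<r\le\bar r\}$, so that $Q$ is the limiting law just before the return. Write $\PP_r$ for the law of the data.

For a probability measure $\nu$ on the laws on $\cX$, and a law $V$ on $\cX$, define
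\begin{align*}
I_\nu(V)&=\sup_{f:\cX\to\mathbb R}\Big\{E_Vf-\int\log E_qe^f\,\nu(dq)\Big\},\\
\phi(V)&=\tfrac12\big(\rho-x\KL(V\|Q)\big)_+,\qquad
\Phi_\nu=\min_V\{xI_\nu(V)+\phi(V)\}.
\end{align*}
If $\nu$ is a point mass at $q$, then $I_\nu(V)=\KL(V\|q)$. Let $\cP_g$ consist of the $P'\in\cP$ with $g([0,1])\subseteq\cQ(P')$, and put
\begin{equation}\label{eq:E}
\cE(x)=\min\Big\{x\KL(P\|Q)-\rho,\ \inf_{P'\in\cP_g}\inf_{\nu}\big[a\KL(P\|P')+xI_\nu(P)-\Phi_\nu\big]\Big\},
\end{equation}
where $\nu$ ranges over the probability measures on $\cQ(P')$.

\begin{theorem}\label{thm:delay}
Assume (a)--(c) and~\eqref{eq:regime}.
\begin{enumerate}
\item[(i)] If $\cE(x)>1$, then $\min_{r\in\mathcal R}\PP_r(r<T_\alpha\le r+d)\to1$.
\item[(ii)] If $\cE(x)<1$, then all rules $T$ of level $\alpha$, even if they depend on $P$, $g$ and $\bar r$, satisfy $|\mathcal R|^{-1}\sum_{r\in\mathcal R}\PP_r(T\le r+d)\to0$.
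\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:delay}.
\end{proof}

Formula~\eqref{eq:E} lists the ways in which a return can be imitated. In the first term, the intervention continues unchanged and one of $\bar r$ blocks resembles $P$ by chance. In the second, the baseline is really $P'$, and the intervention contains short bursts whose laws have composition $\nu$. Each burst resembles $P$ with probability about $e^{-xI_\nu(P)L}$. The bursts go unnoticed if their contribution to each bin $V$ of the histogram is below the noise in that bin, which is about $e^{\phi(V)L}$. Thus $e^{\Phi_\nu L}$ is the number of bursts that can be hidden. The main work in the proof is to show that more bursts cannot be concealed by adjusting the rest of the intervention. This is where $p\ge2$ is used.

The formula also shows a limit set by the baseline sample. If $P\in\cQ(P')$ for some $P'\in\cP_g$, then $\cE(x)\le a\KL(P\|P')$ for every $x$.

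\section{An explicit case}\label{sec:example}

Consider Example 1 with $p\ge2$ and a known baseline, and identify each law with its exceedance probability. Let $\cP=\{\theta_0\}$, $\cQ(\theta_0)=[\theta_1,1]$ and $g(1)=\theta_2$, where $0<\theta_0<\theta_1<\theta_2<1$. Write $K(v,\theta)$ for $p$ times the Bernoulli divergence, and $K_{ij}=K(\theta_i,\theta_j)$. Define
\[
\operatorname{logit}\theta^\circ=2\operatorname{logit}\theta_1-\operatorname{logit}\theta_2,\qquad
D_2=p\log\Big(\frac{\theta_1^2}{\theta_2}+\frac{(1-\theta_1)^2}{1-\theta_2}\Big),
\]
\begin{equation}\label{eq:Phi}
\Phi(x)=\begin{cases}
0,&\rho\le xK_{12},\\
xK(\theta_x,\theta_1),&xK_{12}<\rho<xK(\theta^\circ,\theta_2),\\
(\rho-xD_2)/2,&\rho\ge xK(\theta^\circ,\theta_2),
\end{cases}
\end{equation}
where $\theta_x\in(\theta^\circ,\theta_1)$ solves $xK(\theta_x,\theta_2)=\rho$. A \emph{test super-martingale} is a non-negative process that, under every null scenario, is an $(\mathcal F_t)$-super-martingale with initial mean at most one.

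\begin{corollary}\label{cor:phases}
In this setting, under (c) and~\eqref{eq:regime}, the equation
\[
\min\{xK_{02}-\rho,\ xK_{01}-\Phi(x)\}=1
\]
has a unique solution $x^*$ in $[\rho/K_{02},\infty)$, and the following hold.
\begin{enumerate}
\item[(i)] The optimal delay is $x^*L$: the conclusion of Theorem~\ref{thm:delay}(i) holds for $x>x^*$, and that of Theorem~\ref{thm:delay}(ii) for $x<x^*$.
\item[(ii)] If $\rho\le K_{12}/K_{01}$, then $x^*=1/K_{01}$.
\item[(iii)] We have $x^*<1/K_{01}+\rho/K_{02}$. For rules that stop when a test super-martingale reaches $1/\alpha$, the conclusion of Theorem~\ref{thm:delay}(ii) holds for all $x<1/K_{01}+\rho/K_{02}$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:phases}.
\end{proof}

There are four phases. In phase I the first term of the minimum is active, and the delay is $(L+\log r)/K_{02}$, the benchmark for an intervention known to be constant. Phases II--IV correspond to the last, middle and first lines of~\eqref{eq:Phi}. In phase II the delay is
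\[
\frac{L+\frac12\log r}{K_{01}+\frac12D_2},
\]
with half the usual multiplicity term. In phase III it is determined by the most extreme block that the intervention produces by chance. In phase IV it is $L/K_{01}$. This is the Chernoff--Stein sample size for testing $\theta_1$ against $\theta_0$, so the search over return times is free to first order.

For a numerical illustration, let $\theta_2-\theta_0=\mu(\theta_1-\theta_0)$ with $\mu>1$ fixed, let $\theta_1\to\theta_0$, and put $y=xK_{01}$. A Taylor expansion turns the equation into
\[
\min\Big\{\mu^2y-\rho,\ y-\rho\,\Gamma\Big(\frac{(\mu-1)^2y}{\rho}\Big)\Big\}=1,\qquad
\Gamma(s)=\begin{cases}\frac12-s,&s\le\frac14,\\ (1-\sqrt s)_+^2,&s>\frac14.\end{cases}
\]
The function $\Gamma$ is the Ingster--Donoho--Jin boundary: among $N$ standard Gaussian variables, shifts of size $\sqrt{2s\log N}$ become detectable when about $N^{\Gamma(s)}$ are present. Table~\ref{tab:phases} evaluates this equation in each phase. Its last column is the first-order delay $(L+\log r)/K_{01}$ of a CUSUM built on the least favourable value $\theta_1$, with threshold about $\log(t/\alpha)$.

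\begin{table}[h]
\centering
\begin{tabular}{cc|c|ccc}
$\mu$&$\rho$&Phase&Optimal&Super-martingale bound&Least favourable CUSUM\\\hline
1.2&4&I&3.47&3.78&5\\
1.2&1&II&1.44&1.69&2\\
2&4&III&1.56&2.00&5\\
4&8&IV&1.00&1.50&9\\\hline
\end{tabular}
\caption{First-order delays in units of $L/K_{01}$, in the limit $\theta_1\to\theta_0$. The entries are values of the formulas, not simulations.}\label{tab:phases}
\end{table}

\section{Conclusions}\label{sec:conclusions}

For independent, finite-valued periods, one e-process certifies a return to baseline as quickly as any valid rule, up to the losses in Theorem~\ref{thm:oracle}. Under the assumptions of Theorem~\ref{thm:delay}, the optimal delay is set by the number of near-returns that could be hidden in the intervention data. A strong intervention leaves little room to hide them, and its end can be certified sooner.

The results have limits. The intervention laws may not react to the observed data, as they would under feedback dosing; Corollary~\ref{cor:phases}(iii) rests on this distinction. Validity holds for as long as the law stays in $\cQ(P)$, but the delay results assume an exact return to $P$, as in~\eqref{eq:model}. Without replicated readings, Theorem~\ref{thm:oracle} still applies, but we have no explicit formula for the delay. Dependence across periods, and an implementation with practical constants, are left open.

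\appendix

\section{Proofs of Proposition~\ref{prop:valid} and Theorem~\ref{thm:oracle}}\label{app:oracle}

Write $H(W,W')=\|\sqrt W-\sqrt{W'}\|_2$ for the Hellinger distance. It bounds the total variation distance, and $H^2$ is subadditive over products. For a law $W$ on types, let $\widetilde W$ be the law on $\cX^d$ obtained by drawing a type from $W$ and ordering it uniformly at random. If $W$ is a mixture of laws $W_\bq$, then $\widetilde W$ is a mixture of product laws whose factors are permutations of these $\bq$.

\step{Validity}
Fix a null scenario with baseline $P'$, a window and a type $V$. Put $N_t=N^\iota_t(V)$ and $\lambda_t=EN_t$. The first term in the $i$-th bracket of $\psi(N_t,\lambda_t)$ vanishes unless $\lambda_t<2^{-i}$. As $N_t$ is non-decreasing, the probability that $N_t\ge1$ at some such time is at most $2^{-i}$. So the supremum of this term has mean at most $1$.

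For $0<z\le1/2$ we have $e^{\pm z(N_t-\lambda_t)-z^2N_t}\le(1\pm z)^{N_t}e^{\mp z\lambda_t}$. Indexed by the number of completed blocks, the right side is a non-negative super-martingale starting at $1$. By Ville's inequality, the square root of its supremum has mean at most $2$. Adding the two signs gives $E\sup_t\psi(N_t,\lambda_t)\le(1+4)/5=1$.

Bound the infima in~\eqref{eq:M} by inserting $P'$ and the average type law of the completed blocks. The baseline factor has mean at most $1$ and is independent of the rest, and $\sum_\iota w_\iota v_d=1$. This proves Proposition~\ref{prop:valid}.

\step{Discrepancy control}

\begin{lemma}\label{lem:psi}
There is a universal $c>0$ such that, for $J,A\ge1$, $0\le N,\lambda\le J$ and $\ell\ge\log(eJA)$,
\[
\psi(N,\lambda)\ge c\,\ell^{-2}\max\Big\{e^{(\sqrt N-\sqrt\lambda)^2/16},\ 1\{N\ge1\}\min(A,1/\lambda)\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\Delta=|N-\lambda|$ and $S=N+\lambda$, so that $S(\sqrt N-\sqrt\lambda)^2\le\Delta^2$. If $\Delta^2>S$, take $z_i\in(\Delta/(4S),\Delta/(2S)]$. Then $z_i\Delta-z_i^2N\ge\Delta^2/(8S)$ and $z_i>1/(4\sqrt{2J})$. Otherwise $(\sqrt N-\sqrt\lambda)^2\le1$, and the largest $z_i\le J^{-1/2}$ gives $z_i\Delta-z_i^2N\ge-1$. In both cases $i=O(\ell)$, which proves the first bound. This implies the second when $\lambda>1/2$. When $\lambda\le1/2$ and $N\ge1$, use the first term of $\psi$ with the largest $2^i\le\min(A,1/(2\lambda))$.
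\end{proof}

Now assume~\eqref{eq:model}, and take a window that contains the block $(X_{n+r+1},\dots,X_{n+r+d})$. Let $\widehat V$ be the type of this block. Write $N$ and $J$ for the histogram and number of blocks at time $r+d$, and $\Psi(W)=\sum_V\psi(N(V),JW(V))$. Let $W_0$ be the average type law of the $J-1$ earlier blocks, or any law if $J=1$.

\begin{lemma}\label{lem:window}
Let $A\ge1$, $\ell\ge\log(eJA)$, $\delta\in(0,1)$ and $\Lambda=49v_d\ell/\delta$. With probability at least $1-\delta$, every law $W$ with $\Psi(W)<c\ell^{-2}A$ satisfies
\[
JH^2(W,W_0)\le\Lambda,\qquad JW(\widehat V)\ge c\ell^{-2}/\Psi(W).
\]
\end{lemma}
\begin{proof}
Let $N'$ be the histogram of the earlier blocks. The variance of each count is at most its mean, so $E\|\sqrt{N'}-\sqrt{(J-1)W_0}\|_2^2\le v_d$. Replacing $N'$ by $N$, or $J-1$ by $J$, changes the norm by at most $1$. By Markov's inequality, with probability at least $1-\delta$,
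\[
\|\sqrt N-\sqrt{JW_0}\|_2\le2+\sqrt{v_d/\delta}.
\]
Lemma~\ref{lem:psi} gives $\|\sqrt N-\sqrt{JW}\|_2\le4\sqrt{v_d\log A}$, and the first claim follows by the triangle inequality. The second follows from Lemma~\ref{lem:psi}, because $N(\widehat V)\ge1$.
\end{proof}

\step{When the e-process is small}
Fix $r\le\bar r$ and $P_1,\dots,P_r\in\mathcal S$. Apply Lemma~\ref{lem:window} with $A=1/\alpha$, $\ell=\log(e(\bar r+1)/\alpha)$ and
\[
\iota=\big(d,\ r\bmod d,\ \lceil\log_2(\bar r+1)\rceil,\ 0\big).
\]
Then $J=\lfloor r/d\rfloor+1$ and $1/w_\iota=O(d^3v_d\ell^2)$. For a suitable $C_0$ we therefore have $C\ge v_n\ell^2\Lambda/(c\,w_\iota\delta^3)$.

Put $J'=\lceil\delta^2J/\Lambda\rceil\le J$. Call a pair of types $(u,V)$, of lengths $n$ and $d$, \emph{explainable} if there are $P'\in\cP$ and $W\in\cW_d(P')$ with
\begin{equation}\label{eq:explain}
JH^2(W,W_0)\le\Lambda,\qquad J'\,P'^{[n]}(u)\,W(V)\ge\alpha/\delta.
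\end{equation}
If $\sM_{r+d}<1/(C\alpha)$, then by~\eqref{eq:M} some $P'$ and $W\in\cW_d(P')$ satisfy
\[
\Psi(W)<c\ell^{-2}\,\frac{\delta^3P'^{[n]}(U)}{\Lambda\alpha}\le c\ell^{-2}A.
\]
On the event of Lemma~\ref{lem:window}, this makes $(U,\widehat V)$ explainable. It remains to show that $(U,\widehat V)$ is not explainable with probability at least $\beta-2\delta$.

\step{No valid rule stops often on an explainable pair}
For $0\le j<J'$ and $y\in\cX^{jd}$, let $f_j(u,V,y)$ be the probability that $jd<T\le(j+1)d$ in the following experiment. The baseline is a uniform ordering of $u$, the next $jd$ observations equal $y$, and the following block is a uniform ordering of $V$. Put
\[
\bar f(u,V)=\frac1{J'}\sum_{j<J'}\int f_j(u,V,y)\,\widetilde W_0^{\otimes j}(dy).
\]
The law $\widetilde W_0^{\otimes j}$ is a mixture of products of laws in $\mathcal S$, and $jd\le\bar r$. The assumption on $T$, applied with return time $jd$, gives $E\bar f(U,\widehat V)\ge\beta$.

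Suppose $(u,V)$ satisfies~\eqref{eq:explain}. The law $P'^{\otimes n}\otimes\widetilde W^{\otimes J'}$ is a mixture of initial segments of null scenarios. Hence
\[
\alpha\ge P'^{[n]}(u)\,W(V)\sum_{j<J'}\int f_j(u,V,y)\,\widetilde W^{\otimes j}(dy).
\]
The total variation distance between $\widetilde W^{\otimes j}$ and $\widetilde W_0^{\otimes j}$ is at most $\sqrt{(J'-1)\Lambda/J}\le\delta$. Therefore $\bar f(u,V)\le2\delta$. As $\bar f\le1$ everywhere,
\[
\beta\le2\delta+\PP\big((U,\widehat V)\text{ is not explainable}\big),
\]
which proves Theorem~\ref{thm:oracle}.\qed

\section{Proof of Theorem~\ref{thm:delay}}\label{app:delay}

\step{Large deviations of types}
We use the standard bounds $(d+1)^{-k}e^{-d\KL(V\|q)}\le q^{[d]}(V)\le e^{-d\KL(V\|q)}$. Suppose the empirical measure of $q_1,\dots,q_d$ converges weakly to $\nu$. The normalised log-moment generating function of the type then converges to $f\mapsto\int\log E_qe^f\,\nu(dq)$, which is finite and differentiable everywhere. By the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ}, the laws $W_\bq$ satisfy the large deviation principle with speed $d$ and rate $I_\nu$. In particular,
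\begin{equation}\label{eq:ldp}
\limsup d^{-1}\log W_\bq(V_d)\le-I_\nu(P)\quad\text{for all types }V_d\to P.
\end{equation}
Since $v_d=e^{o(d)}$, the bound is attained as a limit by some such sequence. The function $\phi$ is bounded and continuous, so Varadhan's lemma \citep[Theorem 4.3.1]{DZ} gives
\begin{equation}\label{eq:varadhan}
\sum_VW_\bq(V)e^{-\phi(V)L}=e^{-(\Phi_\nu+o(1))L}.
\end{equation}

\subsection{The lower bound}

\step{Change of measure}
The argument in this step is of a classical kind; cf.~\citet{Lai}. Since $\PP_r(T\le r)\le\alpha\to0$, it suffices to bound the average of $\PP_r(r<T\le r+d)$. Let $r_1<\dots<r_J$ be the residue class of $\mathcal R$ modulo $d$ on which this average is largest. Then $J=e^{(\rho+o(1))L}$. Extend $g$ by $Q$ beyond $1$, and let $B_j$ be the law of periods $r_j+1,\dots,r_j+d$ along $g$. Uniformly in $j$ and on $\cX^d$, we have $B_j=e^{o(L)}Q^{\otimes d}$.

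Let $\PP'$ be a law with baseline $P'$ that follows $g$ until $r_1$ and then has independent blocks with laws $B_1',\dots,B_J'$.

\begin{lemma}\label{lem:change}
Suppose that $\PP'(T\le r_J+d)\le\alpha$ and $\sum_jH^2(B'_j,B_j)\to0$. Suppose also that $B'_j\ge e^{-(\kappa+o(1))L}P^{\otimes d}$, uniformly in $j$, on a set whose $P^{\otimes d}$-probability tends to one. If $a\KL(P\|P')+\kappa-\rho<1$, then $J^{-1}\sum_j\PP_{r_j}(r_j<T\le r_j+d)\to0$.
\end{lemma}
\begin{proof}
By the law of large numbers, $P'^{\otimes n}\ge e^{-(a\KL(P\|P')+o(1))L}P^{\otimes n}$ on a set whose $P^{\otimes n}$-probability tends to one. Change the measure on the baseline and on block $j$. Then replace the earlier $B_i'$ by $B_i$, at a cost $o(1)$ in total variation. Uniformly in $j$,
\[
\PP'(r_j<T\le r_j+d)\ge e^{-(a\KL(P\|P')+\kappa+o(1))L}\big[\PP_{r_j}(r_j<T\le r_j+d)-o(1)\big].
\]
The left sides sum to at most $e^{-L}$, which gives the claim.
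\end{proof}

If $x\KL(P\|Q)-\rho<1$, apply the lemma with $P'=P$, $B_j'=B_j$ and $\kappa=x\KL(P\|Q)$. Otherwise there are $P'\in\cP_g$, a measure $\nu$ on $\cQ(P')$ and $\gamma>0$ with
\begin{equation}\label{eq:gap}
a\KL(P\|P')+xI_\nu(P)-\Phi_\nu+\gamma<1.
\end{equation}

\step{Constructing a burst}
Take $q_1,q_2,\dots\in\cQ(P')$ whose empirical measures converge to $\nu$. Take types $V_j\to P$ with $W_{(q_1,\dots,q_j)}(V_j)=e^{-jI_\nu(P)+o(j)}$. Put
\[
\varepsilon_d=d^{-1/4}+\sup_{j\ge d/2}\|V_j-P\|_\infty,\qquad d_0=\lceil d\sqrt{\varepsilon_d}\rceil=o(d).
\]
Let $W$ be the type law of $(q_1,\dots,q_{d-d_0},Q,\dots,Q)$, with $d_0$ copies of $Q$. If $\|V-P\|_\infty\le d^{-1/4}$, then $dV-(d-d_0)V_{d-d_0}\ge d_0P-d\varepsilon_d\ge0$ coordinatewise for large $d$. The last $d_0$ observations supply exactly these counts with probability $e^{-o(d)}$. So $W(V)\ge e^{-(xI_\nu(P)+o(1))L}$ for all such $V$. Consequently $\widetilde W\ge e^{-(xI_\nu(P)+o(1))L}P^{\otimes d}$ on a set whose $P^{\otimes d}$-probability tends to one.

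\step{Hiding the bursts}
Let $\eta=e^{(\Phi_\nu-\rho-\gamma)L}$ and $B'_j=(1-\eta)B_j+\eta\widetilde W$. The rate $I_\nu$ vanishes at the mean of $\nu$, so $\Phi_\nu\le\rho/2$ and $J\eta^2\to0$. As $P'\in\cP_g$, the law $\PP'$ is a mixture of null scenarios.

Use $(\sqrt{b'}-\sqrt b)^2\le\min\{|b'-b|,(b'-b)^2/b\}$, separately where $\widetilde W\le B_j$ and where $\widetilde W>B_j$. This gives
\[
\sum_jH^2(B_j',B_j)\le J\eta^2+e^{o(L)}\sum_V\min\Big\{J\eta W(V),\ \frac{(J\eta W(V))^2}{JQ^{[d]}(V)}\Big\}.
\]
By~\eqref{eq:varadhan}, $J\eta W(V)\le e^{(\phi(V)-\gamma+o(1))L}$ uniformly in $V$. If $\phi(V)=0$, the first entry of the minimum is at most $e^{(-\gamma+o(1))L}$. If $\phi(V)>0$, then $JQ^{[d]}(V)=e^{(2\phi(V)+o(1))L}$, and the second entry is at most $e^{(-2\gamma+o(1))L}$. The sum therefore tends to zero. By~\eqref{eq:gap}, Lemma~\ref{lem:change} applies with $\kappa=xI_\nu(P)+\rho+\gamma-\Phi_\nu$. This proves (ii).

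\subsection{The upper bound}

\step{Reduction}
Take any sequence $r\in\mathcal R$. By Proposition~\ref{prop:valid}, it suffices to show that $\PP_r(\sM_{r+d}\ge e^L)\to1$. Let $h=\lfloor\log_2(\bar r/L^2)\rfloor$. The \emph{main window} is the window $(d,r\bmod d,h,m)$ that contains the block starting at $r+1$. The \emph{auxiliary windows} are the $O(L^2)$ windows $(1,0,h,m')$ that end by time $r$. All these windows have weight $e^{-o(L)}$ and span $o(\bar r)$ periods.

Consider the event on which the following hold:
\begin{itemize}
\item the conclusion of Lemma~\ref{lem:window} holds for the main window, with $A=e^{2L}$, $\ell=\log(e\bar rA)$, $\delta=1/L$, and $W_0=Q^{[d]}$ if $J=1$;
\item $U$ and $\widehat V$ are within $L^{-1/4}$ of $P$;
\item the relative frequencies in every auxiliary window are within $1/L$ of their means.
\end{itemize}
Its probability tends to one, by Lemma~\ref{lem:window} and Chebyshev's inequality. Suppose that, along a subsequence, it contains outcomes with $\sM_{r+d}<e^L$. We fix such outcomes and show that $\cE(x)\le1$.

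Choose $P'_L$ for which the expression in~\eqref{eq:M} is below $e^L$. By (b), $\cP$ is compact, so we may assume $P_L'\to P'\in\cP$. In each of our windows the inner infimum in~\eqref{eq:M} is at most $\exp(L-n\KL(U\|P_L')+o(L))$. For the main window, Lemma~\ref{lem:window} then gives $W\in\cW_d(P'_L)$ with
\begin{equation}\label{eq:W}
JH^2(W,W_0)\le e^{o(L)},\qquad JW(\widehat V)\ge\exp\big(n\KL(U\|P_L')-L-o(L)\big).
\end{equation}
Here $J\le\bar r$ is the number of completed blocks in that window.

\step{The limit baseline lies in $\cP_g$}
For a law $R$ of $p$ i.i.d.\ readings, write $R^1$ for the law of one reading. For an outcome whose first two readings are $b_1,b_2$, put
\[
\chi_R=1\{b_1=b_2\}-R^1(b_1)-R^1(b_2)+\|R^1\|_2^2 .
\]
Then $|\chi_R|\le2$, and every law $q$ allowed by (a) satisfies
\begin{equation}\label{eq:chi}
E_q\chi_R=\|q^1-R^1\|_2^2.
\end{equation}
Fix $u\in(0,1)$ and take the auxiliary window containing time $\lfloor u\bar r\rfloor$. By Lemma~\ref{lem:psi}, some mixture of laws in $\cQ(P_L')$ is within $o(1)$ of the frequencies in that window, and so converges to $g(u)$. By~\eqref{eq:chi} with $R=g(u)$, one of its components also converges to $g(u)$. By (b), $g(u)\in\cQ(P')$, and the endpoints follow by continuity. Thus $P'\in\cP_g$. In particular,
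\[
G=\inf\{xI_\nu(P)-\Phi_\nu:\ \nu\text{ on }\cQ(P')\}
\]
is finite, since the point mass at $Q$ is allowed.

\step{Decomposition}
Write $W=\int W_\bq\,\pi(d\bq)$, with $\pi$ supported on $\cQ(P'_L)^d$, and $W_0=\int W_\bq\,\pi_0(d\bq)$. Under $\pi_0$, all $q_i$ are uniformly within $o(1)$ of $Q$. By~\eqref{eq:W}, every symmetric function $S$ on $\cX^d$ satisfies
\begin{equation}\label{eq:match}
\Big|\int E_\bq S\,d\pi-\int E_\bq S\,d\pi_0\Big|\le\|S\|_\infty\,e^{o(L)}J^{-1/2}.
\end{equation}
Let $\xi_i=q_i/Q-1$, which is bounded in absolute value by $\bar\xi=1/\min Q$. Fix $\gamma>0$. Choose first $\sigma>0$, and then $0<\zeta<\min(\sigma,\gamma/x)$, so small that for large $L$
\begin{equation}\label{eq:constants}
\sum_{l<\sigma d}\binom dl\bar\xi^{\,l}\le e^{\gamma L},\qquad (e\zeta/\sigma)^{\sigma d}\le1/\bar r .
\end{equation}
Call $\bq$ \emph{near} if $\sum_i\|\xi_i\|_\infty\le\zeta d$, and \emph{far} otherwise. For large $L$, $\pi_0$ charges only near blocks. A near block has $W_\bq\le e^{\zeta d}Q^{[d]}$, so
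\begin{equation}\label{eq:near}
J\int_{\rm near}W_\bq(\widehat V)\,d\pi\le e^{(\rho-x\KL(P\|Q)+2\gamma)L}.
\end{equation}

\step{Far blocks are rare}
A far block has at least $\zeta d/(2\bar\xi)$ coordinates with $\|\xi_i\|_\infty\ge\zeta/2$. By~\eqref{eq:chi} and compactness, these satisfy $E_{q_i}\chi_Q\ge b$ for a constant $b\in(0,1)$. Take $j=\lceil\sigma'd\rceil$, where $0<\sigma'<\zeta/(2\bar\xi)$ is so small that $\binom dj(2/b)^j\le e^{\gamma L/2}$ for large $L$.

Let $e_j$ be the $j$-th elementary symmetric polynomial, and let $S(y)=e_j(\chi_Q(y_1),\dots,\chi_Q(y_d))$. Then $\|S\|_\infty\le\binom dj2^j$, and by independence
\[
E_\bq S=e_j(E_{q_1}\chi_Q,\dots,E_{q_d}\chi_Q).
\]
This is non-negative for all blocks and at least $b^j$ for far blocks. Under $\pi_0$ it is at most $2^do(1)^j\le1/\bar r$. So~\eqref{eq:match} gives
\begin{equation}\label{eq:far}
\pi({\rm far})\le e^{\gamma L}J^{-1/2}.
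\end{equation}

\step{Near blocks cannot conceal far blocks}
Fix a type $V$, and let $\operatorname{av}_z$ denote the average over the sequences $z\in\cX^d$ of that type. Then
\[
\frac{W_\bq(V)}{Q^{[d]}(V)}=\operatorname{av}_z\prod_{i=1}^d\big(1+\xi_i(z_i)\big)=\operatorname{av}_z\sum_{l=0}^de_l\big(\xi_1(z_1),\dots,\xi_d(z_d)\big).
\]
The terms with $l<\sigma d$ add up to $E_\bq S_V$, where
\[
S_V(y)=\operatorname{av}_z\sum_{l<\sigma d}e_l\Big(\frac{1\{y_1=z_1\}}{Q(z_1)}-1,\dots,\frac{1\{y_d=z_d\}}{Q(z_d)}-1\Big).
\]
This function is symmetric, and $\|S_V\|_\infty\le e^{\gamma L}$ by~\eqref{eq:constants}. For a near block, the remaining terms are bounded in absolute value by
\[
\sum_{l\ge\sigma d}\frac{(\zeta d)^l}{l!}\le(e\zeta/\sigma)^{\sigma d}\le1/\bar r.
\]
Apply this approximation under both $\pi$ and $\pi_0$, and use~\eqref{eq:match} and~\eqref{eq:far}. Uniformly in $V$,
\begin{align*}
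\int_{\rm near}W_\bq(V)\,d\pi
&\ge W_0(V)-Q^{[d]}(V)\Big[\frac2{\bar r}+e^{\gamma L}\pi({\rm far})+e^{\gamma L+o(L)}J^{-1/2}\Big]\\
&\ge W_0(V)-e^{3\gamma L}J^{-1/2}Q^{[d]}(V).
\end{align*}
On the other hand, $W(V)\le(\sqrt{W_0(V)}+H(W,W_0))^2$ and $W_0\le e^{o(L)}Q^{[d]}$. Subtracting and using~\eqref{eq:W}, we get
\begin{equation}\label{eq:farbin}
J\int_{\rm far}W_\bq(V)\,d\pi\le e^{3\gamma L+o(L)}\max\Big\{1,\sqrt{JQ^{[d]}(V)}\Big\}\le e^{(\phi(V)+4\gamma)L}.
\end{equation}

\step{Completing the bound}
For large $L$, every $\bq\in\cQ(P_L')^d$ satisfies
\begin{equation}\label{eq:uniform}
W_\bq(\widehat V)\le e^{(\gamma-G)L}\sum_VW_\bq(V)e^{-\phi(V)L}.
\end{equation}
Otherwise there would be a sequence of violating $\bq$ whose empirical measures converge to some $\nu$. By (b), $\nu$ is supported on $\cQ(P')$. Then~\eqref{eq:ldp} and~\eqref{eq:varadhan} would give $xI_\nu(P)-\Phi_\nu\le G-\gamma$, contradicting the definition of $G$.

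Integrate~\eqref{eq:uniform} over the far blocks, apply~\eqref{eq:farbin}, and add~\eqref{eq:near}:
\[
JW(\widehat V)\le e^{(\rho-x\KL(P\|Q)+2\gamma)L}+e^{(6\gamma-G)L}.
\]
Compare this with~\eqref{eq:W}, use the lower semicontinuity of $\KL$, and let $\gamma\downarrow0$. We obtain
\[
a\KL(P\|P')+\min\{x\KL(P\|Q)-\rho,\ G\}\le1 .
\]
Hence $\cE(x)\le1$, which proves (i).\qed

\section{Proof of Corollary~\ref{cor:phases}}\label{app:phases}

\step{Bursts at the boundary}
If a law $V$ on $\{0,1\}^p$ has mean fraction of ones $v$, then $\KL(V\|\theta)=\KL(V\|v)+K(v,\theta)$. So for $\nu$ the point mass at $\theta_1$, the minimum defining $\Phi_\nu$ is attained by an i.i.d.\ law. It equals $\min_vF(v)$, where
\begin{align*}
F(v)&=xK(v,\theta_1)+\tfrac12\big(\rho-xK(v,\theta_2)\big)_+\\
&=\max\Big\{xK(v,\theta_1),\ \tfrac12\big(\rho-xD_2+xK(v,\theta^\circ)\big)\Big\}.
\end{align*}
The two convex functions are minimised at $\theta_1$ and $\theta^\circ$. Their maximum is minimised at one of these points or at their crossing $\theta_x$, which gives $\min F=\Phi(x)$. If $xK_{02}\ge\rho$, the minimiser lies in $[\theta_0,\theta_1]$, because it is at most $\theta_1$ and either equals $\theta_1$ or satisfies $xK(v,\theta_2)\le\rho$.

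\step{These bursts are the worst}
Let $\nu$ be any measure on $[\theta_1,1]$ with $I_\nu(P)<\infty$. Let $I^\circ_\nu(v)$ be the minimum of $I_\nu(V)$ over the $V$ with mean fraction $v$. By the contraction principle, it is the Legendre transform of the limiting log-moment generating function of that fraction. It is finite and continuous on $[\theta_0,\theta_1]$. In the interior its derivative is $p\tau$, where $\tau$ solves
\[
\int\frac{\theta e^\tau}{1-\theta+\theta e^\tau}\,\nu(d\theta)=v.
\]
The integrand increases in $\theta$, so $\tau$ is largest for the point mass at $\theta_1$. Hence $I^\circ_\nu(\theta_0)-I^\circ_\nu(v)\ge K_{01}-K(v,\theta_1)$ on $[\theta_0,\theta_1]$. Since $I_\nu(P)\ge I_\nu^\circ(\theta_0)$ and $\KL(V\|\theta_2)\ge K(v,\theta_2)$, it follows that $xI_\nu(P)-\Phi_\nu\ge xK_{01}-F(v)$ for these $v$. Thus
\[
\cE(x)=\min\{xK_{02}-\rho,\ xK_{01}-\Phi(x)\},\qquad x\ge\rho/K_{02},
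\]
while $\cE(x)<0$ for smaller $x$.

The second entry is the maximum over $v\in[\theta_0,\theta_1]$ of $x(K_{01}-K(v,\theta_1))-\frac12(\rho-xK(v,\theta_2))_+$. It is continuous, non-decreasing, unbounded, and strictly increasing where positive. This gives the uniqueness of $x^*$, and (i). Part (ii) follows by substituting $x=1/K_{01}$ and using $K_{02}\ge K_{01}+K_{12}$.

\step{Comparison with super-martingales}
Let $x_1=1/K_{01}+\rho/K_{02}$ and $\omega=K_{01}/K_{02}<1$. Then $x_1K_{02}-\rho>1$ and $x_1K_{01}=1+\omega\rho$. So $x^*<x_1$ follows if $\Phi(x_1)<\omega\rho$. This is clear when $\rho\le x_1K_{12}$. Otherwise, let $v\in(\theta_0,\theta_1)$ solve $x_1K(v,\theta_2)=\rho$. The function $K(\cdot,\theta_1)-\omega K(\cdot,\theta_2)$ is convex, zero at $\theta_0$ and negative at $\theta_1$. Hence $\Phi(x_1)\le x_1K(v,\theta_1)<\omega\rho$.

Every finite history has positive probability under some null scenario. A test super-martingale therefore satisfies its one-step inequality after every history and for every $\theta\in[\theta_1,1]$. It remains a super-martingale when $\theta$ is chosen from the past data, and Ville's inequality still applies.

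By monotonicity in $d$, we may assume $\rho/K_{02}<x<x_1$. For small $\gamma>0$, let $d_1=\lceil(\rho+\gamma)L/K_{02}\rceil<d$. Let $B_j'$ follow $g$ for $d_1$ periods. It then switches to $\theta_1$ if the type of these periods is within $L^{-1/4}$ of $P$, and otherwise continues along $g$. A switch has probability at most $e^{-(\rho+\gamma-o(1))L}$, so $\sum_jH^2(B_j',B_j)\to0$. Lemma~\ref{lem:change} applies with $P'=P$ and
\[
\kappa=\rho+\gamma+\Big(x-\frac{\rho+\gamma}{K_{02}}\Big)K_{01},
\]
because $\kappa-\rho<1$ for small $\gamma$. This proves (iii).\qed

\section{Discussion on computational cost}\label{app:cost}

A window is summarised by $v_d$ counts. Since $\psi$ is convex in $\lambda$, each inner infimum in~\eqref{eq:M} is a convex problem in $v_d$ variables. Describing $\cW_d(P')$ may still be expensive, and the infimum over $P'$ is a global optimisation. Dropping windows, truncating the sum in $\psi$ or enlarging $\cW_d(P')$ can only decrease $\sM$, so each preserves validity. We make no claim about the speed of certification under such approximations.

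\end{document}
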